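# Exact Causal Discovery under Unobserved Confounding: A Graphical Criterion and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A consistent score for linear Gaussian models on acyclic directed mixed graphs (ADMGs) recovers the generating graph up to algebraic equivalence. What this reveals about causation depends on what else the equivalence class contains. We show that under sufficiently varied confounding it contains nothing else. The sparsest representation of one generic covariance matrix then gives every directed edge, every bidirected edge and every coefficient, even if the graph has bows and its competitors have cycles. We give a local graphical criterion for this, which applies to any directed acyclic graph of bounded degree once enough confounding is present. We then find a sharp threshold for Erdős–Rényi ADMGs with directed density $\alpha$ and bidirected density $\beta>0$. If $\alpha+\beta<1$, the class is a single graph with high probability. If $\alpha+\beta>1$, it contains every causal order on all but a stochastically bounded number of variables. At fixed positive densities, conditional independences leave this order undetermined on both sides of the threshold.

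## 1 INTRODUCTION

Observational data are usually expected to narrow a causal graph down to an equivalence class and no further. The linear Gaussian model is the standard illustration: two correlated variables are explained equally well by an effect in either direction or by a hidden common cause. Results that single out one graph therefore add an assumption on the mechanisms, such as non-Gaussian errors (Shimizu et al., 2006; Wang and Drton, 2023) or equal error variances (Peters and Bühlmann, 2014).

Hidden confounding appears to make matters much worse. The Markov equivalence class of a uniformly random directed acyclic graph (DAG) has bounded expected size (Schmid and Sly, 2022). For a uniformly random *acyclic directed mixed graph* (ADMG) on $p$ vertices, the expected size is $2^{\Omega(p^2)}$ (Jahn et al., 2025). Markov equivalence, however, records only conditional independences. A linear model with correlated errors obeys further polynomial identities, and the graphs that share all of them form the finer *algebraic equivalence class* (AEC) of van Ommen and Mooij (2017).

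Recent work establishes the AEC as the target of score-based discovery. Zhou et al. (2026) use singular learning theory to prove that the Widely Applicable Bayesian Information Criterion (WBIC) selects a member of the generating AEC. Asiaee et al. (2026) reach the same class by counting edges, for generically finite-to-one generating graphs. Neither result says what the class contains. Lacking a description of it, Zhou et al. evaluate their method on partial ancestral graphs (PAGs), which retain only the independences. The main obstacle is the *bow*, a pair joined by both a directed and a bidirected edge. Bows are exactly the confounded direct effects, and once they are allowed, equivalent graphs need not share a skeleton or an edge count.

We show that the AEC is often the generating graph alone. (1) We reduce this property to a statement about rank-one matrices in a tangent space of the model. This handles all competing graphs at once and upgrades consistency up to equivalence to exact recovery. (2) We derive a local graphical criterion. It implies that random confounding of logarithmic degree makes every bounded-degree DAG identifiable. (3) For random ADMGs we prove an all-or-nothing threshold at $\alpha+\beta=1$, the point where parameters begin to outnumber covariances. The appendix contains all proofs.

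### 1.1 Preliminaries

A *mixed graph* $\mathcal G=([p],D,B)$ has directed edges $D$ and bidirected edges $B$, without loops. It is an ADMG if $D$ is acyclic. We write $\mathrm{pa}(i)=\{k:k\to i\}$ and $\mathrm{sib}(i)=\{j:j\leftrightarrow i\}$, and $\mathcal G[n]$ for the subgraph induced on $[n]=\{1,\dots,n\}$. A *clique* is a set of pairwise siblings. The generating graph is always an ADMG, numbered so that $k\to i$ implies $k<i$. Competitors are not required to respect this order.

A *parameter* of $\mathcal G$ is a pair $\theta=(\Lambda,\Omega)$ of complex matrices with $I-\Lambda$ invertible and $\Omega$ symmetric. Its free entries are $\lambda_{ik}$ for $k\to i$, $\omega_{ij}$ for $i\leftrightarrow j$, and the $\omega_{ii}$; all other entries vanish. Put

$$T=(I-\Lambda)^{-1},\qquad \phi_{\mathcal G}(\theta)=T\Omega T^\top .$$

For real $\theta$ with $\Omega\succ0$, this is the covariance of the system $X=\Lambda X+U$ with $U\sim\mathcal N(0,\Omega)$. We call $\theta$ *generic* if its free entries are algebraically independent over $\mathbb Q$. Almost every real parameter is generic.

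Let $V_{\mathcal G}$ be the Zariski closure of the image of $\phi_{\mathcal G}$, and let

$$\mathrm{AEC}(\mathcal G)=\{\mathcal H: V_{\mathcal H}=V_{\mathcal G}\},$$

where $\mathcal H$ ranges over **all** mixed graphs on $[p]$, cyclic ones included. Real parameters with $\Omega\succ0$ are Zariski dense, so this is the usual notion of algebraic equivalence.

We call $\mathcal G$ *fully identified* if $\mathrm{AEC}(\mathcal G)=\{\mathcal G\}$, $\dim V_{\mathcal G}=p+|D|+|B|$, and each generic parameter is the only parameter of $\mathcal G$ with its covariance.

## 2 CAUSAL DISCOVERY WITHOUT EQUIVALENT GRAPHS

Confounding can reveal an effect that independence tests cannot detect. We begin with a small instance, isolate the mechanism, and then return to the instance.

**Example 1.** Let $\mathcal G$ have eight vertices, a bidirected edge between every odd and every even vertex, and the single directed edge $1\to2$, which forms a bow. Obtain $\mathcal G'$ by deleting $1\to 2$ and adding $2\leftrightarrow4$, $2\leftrightarrow6$ and $2\leftrightarrow8$.

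In both graphs, two odd vertices are m-separated exactly by the sets with no even vertex. Two of $4,6,8$ are m-separated exactly by the sets that avoid $\{1,2,3,5,7\}$. No other pair can be separated, since in $\mathcal G$ one of the paths $j\leftrightarrow1\to2$ and $j\leftrightarrow1\leftrightarrow2$ is always open. Thus $\mathcal G$ is Markov equivalent to a graph with no directed edge at all. ■

To see what the remaining constraints add, fix a generic $\theta$ and put $C=\Omega T^\top$, so that $C_{jk}=\mathrm{Cov}(U_j,X_k)$. Move $\Lambda$ in a direction $\Gamma=(\gamma_{ik})$ and $\Omega$ in a direction $\Psi$, both supported on the free entries. The resulting first-order change $\dot\Sigma$ of the covariance satisfies

$$(I-\Lambda)\,\dot\Sigma\,(I-\Lambda)^\top=\Psi+\Gamma C^\top+C\Gamma^\top. \tag{1}$$

In any graph, raising one error variance moves the covariance in a rank-one direction. An equivalent graph must therefore supply $p$ rank-one matrices of the form (1). A matrix $uu^\top$ has this form exactly when, for some $\Gamma$,

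$$u_iu_j=\sum_{k\in\mathrm{pa}(i)}\gamma_{ik}C_{jk}+\sum_{k\in\mathrm{pa}(j)}\gamma_{jk}C_{ik}\qquad\text{for all } i\ne j \text{ with } i\not\leftrightarrow j. \tag{2}$$

The solutions with $\Gamma=0$ are the vectors $u$ supported on a clique. We ask that there be no others. Write $q$ for the size of the largest clique, and put

$$\nu(a,b)=\bigl|\mathrm{sib}(a)\setminus(\mathrm{sib}(b)\cup\{b\})\bigr|.$$

**Definition 1 (Rigid and separated graphs).** An ADMG is *rigid* if, at a generic parameter, every complex solution $(u,\Gamma)$ of Eq. (2) has $\Gamma=0$. It is *separated* if $\nu(a,b)\ge2q-1$ for every ordered pair with $a\leftrightarrow b$.

**Proposition 2.** *A rigid and separated ADMG is fully identified.*

Rigidity forces each error variable of a competitor to act within a clique of $\mathcal G$. Separation then shows that a competitor that mixes errors in this way loses more parameters than it gains.

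**Example 2 (Example 1, continued).** For $j\in\{4,6,8\}$, Eq. (2) gives $u_2u_j=\gamma_{21}\omega_{1j}$. It also gives $u_4u_6=0$. Hence $\gamma_{21}=0$, and $\mathcal G$ is rigid. Moreover $q=2$ and $\nu(a,b)=3$ for all siblings $a,b$. So $\mathrm{AEC}(\mathcal G)=\{\mathcal G\}$: the existence, direction and size of the confounded effect are all identified. ■

Full identification turns guarantees about a class into guarantees about a graph.

**Corollary 3 (Exact recovery).** *Let $\mathcal G$ be fully identified, let $\theta$ be a generic real parameter with $\Omega\succ0$, and put $\Sigma=\phi_{\mathcal G}(\theta)$. Let $\mathbb G$ be any family of ADMGs on $[p]$ that contains $\mathcal G$, and draw $N$ independent samples from $\mathcal N(0,\Sigma)$.*

*(i) Every mixed graph other than $\mathcal G$ that represents $\Sigma$ has more edges than $\mathcal G$.*

*(ii) The Bayesian Information Criterion (BIC) selects $\mathcal G$ from $\mathbb G$ with probability tending to one as $N\to\infty$.*

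*(iii) Under the priors of Zhou et al. (2026), the same holds for the WBIC, for prior-almost every $\theta$.*

### 2.1 From Rigidity to a Graphical Criterion

Some lower bound on $\nu$ is unavoidable. Suppose that a parentless vertex $a$ forms a bow with $b$ and $\nu(a,b)=0$. Then a multiple of $U_a$ can be moved freely between $U_b$ and the term $\lambda_{ba}X_a$. This is the redundant bow in the running example of Zhou et al. (2026). Our first main result shows that a large enough value of $\nu$ on every edge removes all ambiguity.

**Theorem 4 (Graphical criterion).** *Let $\mathcal G$ be a separated ADMG in which every vertex has at most $d$ parents and at most $d$ children. If*

$$\nu(k,i)>27(d^2+d+q)\qquad\text{for every edge } k\to i,$$

*then $\mathcal G$ is fully identified.*

The bound does not depend on $p$, and every directed edge may be a bow. For instance, suppose $B$ has girth at least five and minimum degree at least $27(d^2+d+2)+2$. Then $q=2$ and $\nu(a,b)\ge|\mathrm{sib}(a)|-1$, so the theorem applies to every DAG of degree at most $d$ placed on $B$. Random confounding has the same effect.

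**Corollary 5.** *There is an absolute constant $K$ with the following property. Include each bidirected edge independently with probability $\beta\le1/2$, where $\beta p\ge K(d^2+\log p)$. With probability at least $1-1/p$, the graph $([p],D,B)$ is fully identified simultaneously for all DAGs $D$ with in- and out-degrees at most $d$.*

The DAG may thus be chosen by an adversary who has seen $B$. The logarithm is needed. If $1\le\beta p\le\frac12\log p$, then with high probability some vertex $a$ has a single sibling $b$, and for $D=\emptyset$ the edge $a\leftrightarrow b$ can be exchanged for $a\to b$.

## 3 A SHARP THRESHOLD FOR RANDOM ADMGS

Thm. 4 needs the directed part to be much sparser than the bidirected part. We now determine how dense the two parts can be. In the *Erdős–Rényi ADMG* with densities $(\alpha,\beta)$, each pair $k<i$ receives $k\to i$ with probability $\alpha$ and $k\leftrightarrow i$ with probability $\beta$, all independently. The densities may depend on $p\ge 2$.

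To describe failure, let $\mathbb H_m(\mathcal G)$ be the set of ADMGs that

- agree with $\mathcal G$ on $[m]$,
- have exactly the edge $j\to i$ between each $j\le m$ and each $i>m$, and
- have exactly one edge, of any type, between any two vertices above $m$.

This set contains all $(p-m)!$ causal orders of the vertices above $m$. It also contains a graph with no directed edge among them.

**Theorem 6 (Sharp threshold).** *There is an absolute constant $K$ such that the following holds for the Erdős–Rényi ADMG $\mathcal G$ and every $0<\varepsilon<1$.*

*(i) If $\alpha+\beta\le1-\varepsilon$ and $\beta p\ge K\varepsilon^{-8}\log^2p$, then $\mathcal G$ is fully identified with probability at least $1-1/p$.*

*(ii) If $\alpha+\beta\ge1+\varepsilon$ and $1\le m\le p$, then $\mathbb H_m(\mathcal G)\subseteq\mathrm{AEC}(\mathcal G)$ with probability at least*

$$1-\sum_{h\ge m}(h+1)e^{-\varepsilon^2h/8}.$$

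The bound in (ii) does not involve $p$, so a bounded $m$ suffices for any fixed level of confidence. In (i), $\varepsilon$ may shrink polynomially with $p$, and $\alpha$ may be anything from $0$ to $1-\varepsilon-\beta$.

The threshold has a simple meaning. Since $(1-\alpha)(1-\beta)-\alpha\beta=1-\alpha-\beta$, it is the point where bows become as frequent as nonadjacent pairs. Equivalently, it is where the number of parameters reaches the number of covariances. Identification thus succeeds all the way up to the counting bound, in graphs with a quadratic number of bows, and ignorance of the graph does not move this bound.

### 3.1 Comparison with Partial Ancestral Graphs

Conditional independences see nothing of this transition.

**Proposition 7.** *Let $\alpha,\beta\in(0,1)$ and $2\le m\le p$. With probability at least $1-\sum_{i>m}i^2(1-\alpha\beta^2)^{i-3}$, every graph in $\mathbb H_m(\mathcal G)$ is Markov equivalent to the Erdős–Rényi ADMG $\mathcal G$.*

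**Example 3.** The randomized benchmark of Zhou et al. (2026) uses the densities $(0.35,0.20)$, which lie below the threshold. Their experiments have at most eight vertices, where our bounds say nothing. As $p$ grows at these densities, however, the PAG leaves the order of almost all variables undetermined, while the exact WBIC minimizer recovers the entire graph in the large-sample limit. ■

## 4 CONCLUSION

We gave a local criterion under which a linear Gaussian ADMG is the only member of its algebraic equivalence class, and located the density at which random ADMGs lose this property. In these regimes the causal graph and its effects are identified from observational covariances, without assumptions on the error variances or on the absence of bows. The results concern generic parameters and exact optimization of the score. They give neither a sample-size bound nor an efficient search, and the constants are large. The critical line $\alpha+\beta=1$ remains open.

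# Supplementary Materials

## A RELATED WORK

Three lines of work bear on our results, and several others supplied techniques.

**Equivalence of linear models.** Van Ommen and Mooij (2017) introduced algebraic equivalence, gave sufficient conditions for it, and classified the acyclic graphs on four vertices. Nowzohour et al. (2017) gave necessary conditions and sufficient conditions for distributional equivalence of bow-free graphs. Van Ommen (2024) gave a randomized test of algebraic equivalence for two such graphs. Containment between sibling sets, which $\nu$ quantifies, governs which edges of a bidirected graph can be oriented without changing its Markov model (Drton and Richardson, 2008).

**Identification and consistent scores.** The half-trek criterion (Foygel et al., 2012) identifies parameters when the graph is known. For an unknown graph, Zhou et al. (2026) and Asiaee et al. (2026) identify the AEC. The dimension comparison in Cor. 3(i) is the one used by Asiaee et al.

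**Sizes of equivalence classes.** Schmid and Sly (2022) and Jahn et al. (2025) study Markov classes of random graphs. Prop. 7 is an elementary relative of the ADMG bound of Jahn et al., included for contrast.

**Techniques.** Recovering factors from the rank-one elements of a matrix space is a standard device in tensor decomposition (see Johnston et al., 2023). Deducing global uniqueness from a generic tangent space follows the theory of rigid frameworks (Connelly, 2005). Our use of acyclicity to remove a permutation is that of Shimizu et al. (2006). The conclusion of Lem. 11 is a subspace-design property in the spirit of Guruswami and Xing (2013), and its proof uses the familiar two-round exposure of a random graph.

**Positioning.** To our knowledge, no earlier general criterion certifies that an ADMG with bows is alone in its AEC, and no earlier result locates a threshold for this property.

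## B PROOFS FOR SECTION 2

### B.1 Standard facts

We use the following facts throughout.

- **(F1)** An isomorphism between finitely generated subfields of $\mathbb C$ extends to an automorphism of $\mathbb C$. Any two generic parameters of a graph are therefore conjugate, so rigidity can be checked at any one of them.
- **(F2)** $V_{\mathcal G}$ is irreducible and is cut out by polynomials with rational coefficients. For generic $\theta$, a polynomial with rational coefficients vanishes at $\phi_{\mathcal G}(\theta)$ exactly when it vanishes on $V_{\mathcal G}$.
- **(F3)** At generic $\theta$, the differential of $\phi_{\mathcal G}$ maps onto the Zariski tangent space of $V_{\mathcal G}$, which has dimension $\dim V_{\mathcal G}$. This is generic smoothness (Hartshorne, 1977, §III.10).
- **(F4)** A binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.
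- **(F5)** Join pairs in $[p]$ independently, each with probability at most $1-\varepsilon$, and put $w=\lceil 6\varepsilon^{-1}\log p\rceil$. The probability that some $w+1$ vertices are pairwise joined is at most $(pe^{-\varepsilon w/2})^{w+1}\le p^{-2}$.

We also use a second form of Eq. (2). The matrix $Y=\Gamma T$ is strictly lower triangular and has the same zero rows as $\Gamma$. Since $\Gamma C^\top=Y\Omega$, the equations read

$$u_iu_j=\sum_{s<i}y_{is}\omega_{sj}+\sum_{s<j}y_{js}\omega_{si}\qquad(i\ne j,\ i\not\leftrightarrow j). \tag{3}$$

The two sums in (3) equal the two sums in (2), in the same order.

### B.2 Proof of Prop. 2

Fix a generic parameter $\theta$ of $\mathcal G$, with covariance $\Sigma$. If the right side of (1) vanishes, then $(0,\Gamma)$ solves (2), so $\Gamma=0$ and $\Psi=0$. The differential is thus injective, and (F3) gives $\dim V_{\mathcal G}=p+|D|+|B|$.

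Now let $\mathcal H=([p],D',B')$ satisfy $V_{\mathcal H}=V_{\mathcal G}$, and let $\theta'=(\Lambda',\Omega')$ be any parameter of $\mathcal H$ with covariance $\Sigma$. We show that $\theta'=\theta$. Put

$$T'=(I-\Lambda')^{-1},\qquad A=(I-\Lambda)T',\qquad\text{so that}\qquad \Omega=A\Omega'A^\top .$$

Let $Q_v$ be the support of column $v$ of $A$. We show first that these supports are cliques, then that they are singletons, and finally that $A=I$.

Let $x$ be supported on one vertex or on one bidirected edge of $\mathcal H$. The line $s\mapsto T'(\Omega'+sxx^\top)T'^\top$ lies in $V_{\mathcal G}$ and passes through $\Sigma$. By (F3), $(Ax)(Ax)^\top$ has the form (1). By rigidity, $Ax$ is supported on a clique of $\mathcal G$. Choosing $x$ so that no cancellation occurs, we find that every $Q_v$ is a clique, and that $Q_v\cup Q_{v'}$ is a clique whenever $\{v,v'\}\in B'$.

Since $A$ is invertible, there is a permutation $\pi$ with $\pi(v)\in Q_v$ for all $v$. It maps $B'$ injectively into $B$. Let $R=\{v:|Q_v|\ge2\}$. For $v\in R$, choose $b\in Q_v\setminus\{\pi(v)\}$, which is a sibling of $\pi(v)$. Consider any $j\ne b$ with $j\leftrightarrow\pi(v)$ and $j\not\leftrightarrow b$. The edge $\{\pi(v),j\}$ is not in $\pi(B')$, since otherwise $b$ and $j$ would both lie in the clique $Q_v\cup Q_{\pi^{-1}(j)}$. By separation, each $v\in R$ yields at least $2q-1$ such edges. Each edge arises from at most two vertices $v$. Hence

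$$|B|-|B'|\ge(q-\tfrac12)|R|.$$

On the other hand, write $A=A_0\Delta$, with $\Delta$ diagonal and $(A_0)_{\pi(v),v}=1$. Then $\Omega=A_0(\Delta\Omega'\Delta)A_0^\top$. The entries of $\Omega$ therefore lie in a field generated over $\mathbb Q$ by at most $(q-1)|R|+p+|B'|$ numbers. Since $p+|B|$ of these entries are algebraically independent,

$$|B|-|B'|\le(q-1)|R|.$$

The two bounds force $R=\emptyset$.

Now $I-\Lambda=A(I-\Lambda')$ says that row $\pi(v)$ of $I-\Lambda$ is a nonzero multiple of row $v$ of $I-\Lambda'$. The latter has entry $1$ in position $v$, and $I-\Lambda$ is lower triangular. So $\pi(v)\ge v$ for all $v$, and $\pi$ is the identity. Comparing diagonals gives $A=I$, hence $\theta'=\theta$.

Taking $\mathcal H=\mathcal G$ proves uniqueness of the parameter. For general $\mathcal H\in\mathrm{AEC}(\mathcal G)$, take a generic parameter of $\mathcal H$, with covariance $\Sigma'$. By (F2), $\Sigma'$ and $\Sigma$ satisfy the same polynomials over $\mathbb Q$. By (F1), an automorphism of $\mathbb C$ sends $\Sigma'$ to $\Sigma$. It sends the chosen parameter to a generic parameter $\theta'$ of $\mathcal H$ with covariance $\Sigma$. Then $\theta'=\theta$, and all free entries of both are nonzero, so $\mathcal H=\mathcal G$. □

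### B.3 Proof of Cor. 3

Suppose $\mathcal H\ne\mathcal G$ and $\Sigma\in V_{\mathcal H}$. By (F2), $V_{\mathcal G}\subseteq V_{\mathcal H}$. The inclusion is strict and $V_{\mathcal H}$ is irreducible, so $\dim V_{\mathcal H}>p+|D|+|B|$. Thus $\mathcal H$ has more edges than $\mathcal G$, which proves (i).

The BIC is the minimized negative log-likelihood plus $\frac12\log N$ per parameter. The maximized log-likelihood of the saturated model exceeds the log-likelihood at $\Sigma$ by $O_P(1)$. A competitor with $\Sigma\in V_{\mathcal H}$ therefore gains at most $O_P(1)$ over $\mathcal G$, and pays at least $\frac12\log N$ more. If $\Sigma\notin V_{\mathcal H}$, the model of $\mathcal H$ avoids a neighborhood of $\Sigma$. With probability tending to one, its Kullback–Leibler divergence from the Gaussian with the sample covariance is then bounded below by a positive constant. So $\mathcal H$ loses an amount of order $N$. There are finitely many competitors, which proves (ii).

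For (iii), we use Zhou et al. (2026, Thm. 4). They give each member of a finite family of ADMGs a prior with positive analytic density on a compact semialgebraic set of real parameters with $\Omega\succ0$, this set being the closure of its interior. They prove that, for prior-almost every generating parameter, any measurable WBIC minimizer lies in the generating AEC with probability tending to one. Here that class is $\{\mathcal G\}$. □

### B.4 Proof of Thm. 4 and Cor. 5

*Proof of Thm. 4.* By Prop. 2 it suffices to prove rigidity. Suppose $(u,\Gamma)$ solves (2), and that the set $R$ of nonzero rows of $\Gamma$ is nonempty. We read (3) as a linear system in the free entries of $\Omega$, with coefficients in the field $F=\mathbb Q(\Lambda,u,\Gamma)$. We derive contradictory bounds on its rank $\rho$.

By (2), the support of $u$ outside $R$ is a clique. Hence $(u,\Gamma)$ has at most $(d+1)|R|+q$ nonzero entries, and this bounds the transcendence degree of $F$ over $\mathbb Q(\Lambda)$. The transcendence degree of $F(\Omega)$ over $F$ is at most $p+|B|-\rho$. The $p+|B|$ free entries of $\Omega$ are algebraically independent over $\mathbb Q(\Lambda)$, so

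$$\rho\le(d+1)|R|+q. \tag{4}$$

For $i\in R$, let $k(i)$ be the largest $k$ with $\gamma_{ik}\ne0$. Since $T$ is unit lower triangular, $y_{i,k(i)}\ne0$ and $y_{is}=0$ for $s>k(i)$. Put $R'=\{k(i):i\in R\}$, so that $|R|\le d|R'|$. For each $k\in R'$, fix one $i_k\in R$ with $k(i_k)=k$.

Consider the pairs $(k,j)$ with $k\in R'$, $j\leftrightarrow k$, $j\ne i_k$ and $j\not\leftrightarrow i_k$. There are more than $27(d^2+d+q)|R'|$ of them. Color the vertices independently and uniformly with $1,2,3$. Retain $(k,j)$ if the distinct vertices $i_k,k,j$ receive the colors $1,2,3$, in this order. By averaging, some coloring retains more than

$$(d^2+d+q)|R'|\ge(d+1)|R|+q$$

pairs. Fix such a coloring.

To each retained pair $(k,j)$, assign the equation for $\{i_k,j\}$ and the unknown $\omega_{kj}$. The colors show that distinct pairs receive distinct equations and distinct unknowns. No assigned unknown has an index of color $1$. The coefficient of an assigned unknown $\omega_{k'j'}$ in the equation for $\{i_k,j\}$ is therefore $y_{i_k,k'}$ if $j'=j$, and zero otherwise. It vanishes for $k'>k$ and is nonzero for $(k',j')=(k,j)$. This square subsystem is triangular and invertible, contradicting (4). □

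*Proof of Cor. 5.* By (F5), $q\le\lceil12\log p\rceil$ except with probability $p^{-2}$. Each $\nu(a,b)$ is binomial with mean $(p-2)\beta(1-\beta)\ge\beta p/4$. By (F4), all of them are at least $\beta p/8$ except with probability $p^2e^{-\beta p/32}$. For large $K$, these two events imply the hypotheses of Thm. 4 for every admissible $D$. □

## C PROOFS FOR SECTION 3

The rank bound of Appendix B.4 is too weak for dense graphs, so we argue along the causal order. We show that the solutions of (2) on an initial segment form a variety of dimension $O(\varepsilon^{-4}\log^2p)$. We then show that a solution with $\Gamma\neq0$ would have to satisfy more independent conditions than this, imposed by the last vertices.

### C.1 Setup

In Appendices C.1–C.4, assume the hypotheses of Thm. 6(i), with $K$ sufficiently large. This forces $\varepsilon p$ to be large. Put

$$\eta=\frac{\varepsilon}{16},\qquad L=\frac{400\log p}{\varepsilon^{2}},\qquad w=\Bigl\lceil\frac{6\log p}{\varepsilon}\Bigr\rceil,\qquad \delta=\lceil4L^2\rceil,$$

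$$n_0=\Bigl\lfloor\frac{L}{\alpha+\beta}\Bigr\rfloor,\qquad n_1=\Bigl\lceil\frac p{1+\eta}\Bigr\rceil,\qquad n_2=\Bigl\lfloor\frac{n_1+p}2\Bigr\rfloor .$$

Then $2/\eta\le n_0<p/2\le n_1$ and $w\le\eta n_1$. Both $n_2-n_1$ and $p-n_2$ are at least $\varepsilon p/40$. Moreover,

$$\beta p\ge K'\varepsilon^{-4}\delta,\qquad\text{where } K'=10^{-6}K. \tag{5}$$

Before sampling the graph, assign algebraically independent numbers to all variances and all possible edges. Let $\theta$ use the numbers of the edges that are present. Let $F_n$ be the field generated by the parameters of $\mathcal G[n]$. For $j,k\le n$, the entries $T_{jk}$ and $C_{jk}$ depend only on $\mathcal G[n]$ and lie in $F_n$.

Call a pair $k<i$ *early* if $\alpha k+\beta i\le L$. All pairs with $i\le n_0$ are early, and no pair with $k>n_0$ is.

### C.2 Properties of a typical graph

Nonzero minors of $C$ come from matchings, by a specialization of the kind used for the half-trek criterion.

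**Lemma 8.** *In any ADMG, let $J$ and $P$ be vertex sets. Suppose there is a bijection $k\mapsto j(k)$ from $P\setminus J$ to $J\setminus P$ with $j(k)\leftrightarrow k$ or $j(k)\to k$ for each $k$. Then $\det C_{J,P}\ne0$ at a generic parameter.*

*Proof.* The minor is a polynomial in the parameters with integer coefficients. Set all variances to $1$, give weight $1$ to one such edge for each $k$, and set all other parameters to zero. The chosen edges are vertex-disjoint and avoid $J\cap P$. So $C_{J,P}$ becomes a permutation matrix, and the polynomial is nonzero. □

Fix $n<i\le\min\{p,(1+\eta)n\}$ and $Q\subseteq[n]$ with $|Q|\le\eta n$. Let $P,S\subseteq[i-1]$ be random sets independent of $\mathcal G[i-1]$. Assume that all their membership indicators are independent, and that $\Pr(j\in P)+\Pr(j\in S)\le1-\varepsilon/2$ for each $j$. Put $J=[n]\setminus(S\cup Q)$.

Process the elements $k\in P\setminus J$ in increasing order. Match $k$ to the least unused $j\in J\setminus P$ with $j\leftrightarrow k$ or $j\to k$. If there is none, say that $k$ *fails*. By Lem. 8, the columns of $C$ indexed by the elements of $P$ that do not fail are linearly independent on the rows $J$.

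**Lemma 9.** *Each $k<i$ fails with probability at most $3e^{-\varepsilon^2\beta i/34}$. If $Q=\emptyset$, it also fails with probability at most $3e^{-\varepsilon^2(\alpha k+\beta i)/68}$.*

*Proof.* For $h\le n$, put $\xi_h=h-|P\cap[h]|-|S\cap[h]|$. This is a sum of $h$ independent terms in $[-1,1]$, and its mean is at least $\varepsilon h/2$. Hoeffding's inequality gives $\Pr(\xi_h<\varepsilon h/4)\le e^{-\varepsilon^2h/32}$. When $k$ is processed, the edges between $k$ and $J\setminus P$ have not yet been examined.

If $\xi_n\ge\varepsilon n/4$, the number of unused candidates is at least $|J|-|P|\ge\xi_n-2\eta n\ge\varepsilon n/8$. Hence $k$ fails with probability at most

$$e^{-\varepsilon^2n/32}+(1-\beta)^{\varepsilon n/8}\le3e^{-\varepsilon^2\beta i/34}.$$

Now let $Q=\emptyset$ and $h=\min\{k-1,n\}$, so that $k-1\le(1+\eta)h$. If $\xi_h\ge\varepsilon h/4$, the number of unused candidates below $k$ is at least

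$$|J\cap[k-1]|-|P\cap[k-1]|\ge\xi_h-\eta h\ge\varepsilon h/8.$$

Using directed edges, $k$ fails with probability at most $e^{-\varepsilon^2h/32}+(1-\alpha)^{\varepsilon h/8}\le3e^{-\varepsilon^2\alpha k/34}$. The geometric mean of the two bounds gives the second claim. □

**Lemma 10.** *With probability $1-O(p^{-2})$, all of the following hold.*

*(a) Every set of pairwise adjacent vertices, by edges of either type, has at most $w$ elements. Also $\nu(a,b)\ge2w$ for all $a\ne b$.*

*(b) At most $3L^2$ early pairs are bows.*

*(c) Let $n_0\le n<i\le\min\{p,(1+\eta)n\}$. The columns of $C$ indexed by the parents of $i$ that do not form an early bow with $i$ are linearly independent on the rows $[n]\setminus\mathrm{sib}(i)$.*

*(d) Let $i>n_1$ and $Q\subseteq[n_1]$ with $|Q|\le w$. The columns of $C$ indexed by $\mathrm{pa}(i)$ are linearly independent on the rows $[n_1]\setminus(\mathrm{sib}(i)\cup Q)$.*

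*(e) Let $k,j,s\le n_1$ with $j\ne s$. More than $\delta$ vertices $i\in(n_1,n_2]$ satisfy $k\notin\mathrm{pa}(i)$, $j\not\leftrightarrow i$ and $s\leftrightarrow i$.*

*Proof.* (a) A pair is adjacent with probability at most $1-\varepsilon$, so (F5) applies. Each $\nu(a,b)$ is binomial with mean at least $\varepsilon\beta p/2$. Apply (F4) and a union bound.

(b) We may assume $\alpha>0$. There are at most $L^2/(\alpha\beta)$ early pairs, so the number $\xi$ of early bows is binomial with mean at most $L^2$. Thus $\Pr(\xi>3L^2)\le e^{-3L^2}\mathbb E e^{\xi}\le e^{-L^2}$.

(c) Apply Lem. 9 with $P=\mathrm{pa}(i)$, $S=\mathrm{sib}(i)\cap[i-1]$ and $Q=\emptyset$. If $(k,i)$ is not early, $k$ fails with probability at most $3p^{-5}$. Take a union bound over $n,i,k$. If $(k,i)$ is early and $k\in P\setminus J$, then $k\le n_0\le n$, so $k\in S$ and the pair is an early bow.

(d) By the first bound of Lem. 9, the probability of any failure, over all $Q,i,k$, is at most $3(p+1)^{w+2}e^{-\varepsilon^2\beta p/68}\le p^{-2}$.

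(e) Each $i$ qualifies independently, with probability $(1-\alpha)(1-\beta)\beta\ge\varepsilon\beta$. The mean count is at least $\varepsilon^2\beta p/40$, which exceeds $2\delta$ by (5). Apply (F4) and a union bound. □

The next property must hold uniformly over all vectors, because a solution of (2) may depend on the whole graph. For $i>n_2$, define

$$W_i=\mathrm{span}\{e_j:j\le n_2,\ j\leftrightarrow i\}+\mathrm{span}\{C_{[n_2],k}:k\in\mathrm{pa}(i)\}\subseteq\mathbb C^{n_2}.$$

**Lemma 11.** *With probability $1-O(p^{-2})$, the following holds for every $s\le n_2$ and all $v,v'\in\mathbb C^{n_2}$ such that $e_s,v,v'$ are linearly independent. There are more than $\delta$ siblings $i>n_2$ of $s$ for which $v$ and $v'$ are linearly independent modulo $W_i$.*

*Proof.* We expose the edges in two rounds and track a subspace of an exterior square.

For each $i>n_2$, first choose $P_i^+,S_i^+\subseteq[i-1]$ with independent inclusion probabilities $\alpha/(1-\varepsilon/2)$ and $\beta/(1-\varepsilon/2)$. Then delete each element of each set independently with probability $\varepsilon/2$. The survivors are the parents and the earlier siblings of $i$. This produces the correct distribution of $\mathcal G$.

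Call $e_j$ for $j\in S_i^+\cap[n_2]$, and $C_{[n_2],k}$ for $k\in P_i^+$, the *generators* at $i$. Let $\mathcal A_i$ be the event that they are linearly independent. The two inclusion probabilities sum to at most $1-\varepsilon/2$. By Lem. 9, the event $\mathcal A=\bigcap_i\mathcal A_i$ therefore has probability at least $1-3p^2e^{-\varepsilon^2\beta p/68}\ge1-p^{-2}$.

Fix $s$, and put $I=\{i>n_2:i\leftrightarrow s\}$ and $m=|I|$. By (F4), $m\ge\varepsilon\beta p/80$ except with probability $p^{-3}$. Condition on such an $I$. Let $E=\mathbb C^{n_2}/\langle e_s\rangle$, and for $i\in I$ let $\overline W_i$ be the image of $W_i$ in $E$. Fix $I'\subseteq I$. Starting from $\mathcal E=\bigwedge^2E$, run through $i\in I'$ in increasing order, replacing $\mathcal E$ by $\mathcal E\cap(\overline W_i\wedge E)$.

Consider step $i$, and condition further on all choices at earlier vertices and on $P_i^+,S_i^+$. This determines the current $\mathcal E$, the generators at $i$, and whether $\mathcal A_i$ holds. The deletions at $i$, other than that of $s$ from $S_i^+$, remain independent with probability $\varepsilon/2$.

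Suppose $\mathcal A_i$ holds. Extend the images of the generators other than $e_s$ to a basis $(b_l)$ of $E$. The products $b_l\wedge b_{l'}$ with $l<l'$ form a basis of $\bigwedge^2E$. Choose $\dim\mathcal E$ of the corresponding coordinate functionals that are linearly independent on $\mathcal E$. The coordinate $(l,l')$ vanishes on $\overline W_i\wedge E$ whenever neither $b_l$ nor $b_{l'}$ is a surviving generator. This has probability at least $\varepsilon^2/4$. Each chosen coordinate that vanishes lowers the dimension of the intersection by one. The expected dimension thus shrinks by a factor of at most $1-\varepsilon^2/4$.

Apply this repeatedly to $\dim\mathcal E$ multiplied by the indicator that all events $\mathcal A_i$ met so far have held. Markov's inequality gives

$$\Pr\Bigl(\mathcal A\ \text{ and }\ \bigcap_{i\in I'}(\overline W_i\wedge E)\ne0\ \Bigm|\ I\Bigr)\le p^2e^{-\varepsilon^2|I'|/4}. \tag{6}$$

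If $v,v'$ are dependent modulo $W_i$, the nonzero element $\bar v\wedge\bar v'$ lies in $\overline W_i\wedge E$. A violation of the lemma at $s$ therefore makes the intersection in (6) nonzero for some $I'$ of size $m-\delta$.

By (5), $r=m/\delta\ge K'\varepsilon^{-3}/80$. In particular $m-\delta\ge m/2$. Using $\log(er)\le3r^{1/3}$, the number of sets $I'$ satisfies

$$\log\binom m\delta\le\delta\log(er)\le3mr^{-2/3}\le\varepsilon^2m/16$$

for large $K'$. Summing (6) over $I'$ gives at most $p^2e^{-\varepsilon^2m/16}\le p^{-3}$. A union bound over $s$ finishes the argument. □

### C.3 The dimension of the solution set

For the rest of the proof of Thm. 6(i), fix a graph satisfying the conclusions of Lems. 10 and 11. For large $K$, this event has probability at least $1-1/p$.

Let $Z_n$ be the set of solutions $(u,\Gamma)$ of (2) for $\mathcal G[n]$. It is an algebraic set defined over $F_n$. For $n<n'$, restriction to $[n]$ maps $Z_{n'}$ into $Z_n$.

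**Lemma 12.** *For $n_0\le n\le p$, we have $\dim Z_n\le\delta$.*

*Proof.* Call an algebraic set $Z$ a *cone* if it is invariant under $(u,\Gamma)\mapsto(tu,t^2\Gamma)$ for all $t\in\mathbb C$. Every irreducible component of a cone contains the origin. The theorem on the dimension of fibers therefore gives, for any coordinate projection $f$,

$$\dim Z\le\dim\overline{f(Z)}+\dim\bigl(Z\cap f^{-1}(0)\bigr). \tag{7}$$

Let $Z'_n\subseteq Z_n$ be the cone on which $\gamma_{ik}=0$ for every early bow. By (7) and Lem. 10(b), $\dim Z_n\le3L^2+\dim Z'_n$.

We first bound $\dim Z'_{n_0}$. On this cone $\Gamma$ vanishes on all bows. At the special parameter $(\Lambda,\Omega)=(0,I)$ we have $C=I$, and the equations become $u_iu_j=\gamma_{ij}$ for $j<i$ with $j\not\leftrightarrow i$, where $\gamma_{ij}=0$ unless $j\to i$. They determine $\Gamma$ from $u$ and force the support of $u$ to be pairwise adjacent. The dimension at this parameter is at most $w$, by Lem. 10(a).

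The dimension of a cone is its local dimension at the origin. By Chevalley's semicontinuity theorem, the parameters at which it exceeds $w$ form a closed set defined over $\mathbb Q$. This set is proper, so it contains no generic parameter. Hence $\dim Z'_{n_0}\le w$.

Next let $n_0\le h<h'\le\min\{p,(1+\eta)h\}$, and take a point of $Z'_{h'}$ that restricts to zero on $[h]$. For $i\in(h,h']$ and $j\in[h]\setminus\mathrm{sib}(i)$, Eq. (2) reads $\sum_k\gamma_{ik}C_{jk}=0$. Lem. 10(c) gives $\Gamma=0$, and then $u$ is supported on a clique. By (7), $\dim Z'_{h'}\le\dim Z'_h+w$.

Since $\lfloor(1+\eta)h\rfloor\ge(1+\eta/2)h$, we can pass from $n_0$ to $n$ in at most $4\eta^{-1}\log p$ such steps. Thus $\dim Z'_n\le(1+4\eta^{-1}\log p)w\le L^2$, and $\dim Z_n\le4L^2$. □

Let $\zeta\in Z_n$ and $i>n$. Say that $\zeta$ *constrains* $i$ if

$$\sum_{s\le n}g_s\omega_{si}=0$$

for some coefficients $g_s\in F_{i-1}(\zeta)$ with $g_s\ne0$ for at least one sibling $s$ of $i$.

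**Lemma 13.** *For $n\ge n_0$, a point of $Z_n$ constrains at most $\delta$ vertices.*

*Proof.* For $i\ge n$, let $\tau_i$ be the transcendence degree of $F_i(\zeta)$ over $F_i$. Then $\tau_n\le\dim Z_n\le\delta$. The field $F_i$ arises from $F_{i-1}$ by adjoining algebraically independent parameters, say $r_i$ of them. Computing the transcendence degree of $F_i(\zeta)$ over $F_{i-1}$ in two ways gives

$$r_i+\tau_i=\tau_{i-1}+\mathrm{trdeg}\bigl(F_i(\zeta)/F_{i-1}(\zeta)\bigr).$$

The last term is at most $r_i$, and at most $r_i-1$ if $\zeta$ constrains $i$. So the nonnegative integer $\tau_i$ never increases, and it decreases at every constrained vertex. □

### C.4 Proof of Thm. 6(i)

The graph is separated by Lem. 10(a). Let $(u,\Gamma)\in Z_p$ and $Y=\Gamma T$. We find the form of $Y$ on $[n_2]$, deduce that it vanishes on $[n_1]$, and extend this to all rows.

Write $\bar u$ and $\bar Y$ for the restrictions to $[n_2]$, and $\zeta\in Z_{n_2}$ for the restricted solution. For $i>n_2$, put $\omega_i=(\omega_{si})_{s\le n_2}$. For $j\le n_2$ with $j\not\leftrightarrow i$, Eqs. (2) and (3) give

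$$u_iu_j=\sum_{k\in\mathrm{pa}(i)}\gamma_{ik}C_{jk}+(\bar Y\omega_i)_j .$$

Hence

$$\bar Y\omega_i\in W_i+\langle\bar u\rangle. \tag{8}$$

Suppose that $v=\bar Ye_s\notin\langle\bar u,e_s\rangle$ for some $s\le n_2$. If $\bar u\notin\langle e_s\rangle$, take $v'=\bar u$. Otherwise take any $v'$ such that $e_s,v,v'$ are independent. In both cases Lem. 11 gives more than $\delta$ siblings $i>n_2$ of $s$ with $v\notin W_i+\langle\bar u\rangle$.

For each such $i$, the entries of $\bar Y$, of $\bar u$ and of the vectors spanning $W_i$ lie in $F_{i-1}(\zeta)$. So there is a row vector $f$ over this field that annihilates $W_i+\langle\bar u\rangle$ but not $v$. By (8), $g=f\bar Y$ satisfies $g\omega_i=0$ and $g_s\ne0$. Thus $\zeta$ constrains more than $\delta$ vertices, contradicting Lem. 13.

Every column $\bar Ye_s$ therefore lies in $\langle\bar u,e_s\rangle$. In other words, there is $z\in\mathbb C^{n_2}$ with

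$$y_{js}=u_jz_s\qquad\text{for all } j\ne s \text{ in } [n_2]. \tag{9}$$

Suppose next that $y_{js}\ne0$ for some $s<j\le n_1$. Then $u_j\ne0$ and $z_s\ne0$. Since $y_{jr}=0$ for $r>j$, Eq. (9) gives $z_r=0$ for $r>j$. Let $k\le j$ be the largest index with $z_k\ne0$.

For $i\in(n_1,n_2]$, row $i$ of $\bar Y$ equals $u_iz^\top$. From $\Gamma=Y(I-\Lambda)$ we obtain $\gamma_{ik}=u_iz_k$. If $k\notin\mathrm{pa}(i)$, it follows that $u_i=0$ and that row $i$ of $Y$ vanishes. If also $j\not\leftrightarrow i$, Eq. (3) becomes

$$\sum_{r<j}y_{jr}\omega_{ri}=0.$$

If in addition $s\leftrightarrow i$, the restriction of the solution to $[n_1]$ constrains $i$. By Lem. 10(e), this happens for more than $\delta$ vertices, again contradicting Lem. 13. Hence the first $n_1$ rows of $Y$, and so of $\Gamma$, vanish.

By (2), the set $Q=\{j\le n_1:u_j\ne0\}$ is now a clique, so $|Q|\le w$. For $i>n_1$ and $j\in[n_1]\setminus(\mathrm{sib}(i)\cup Q)$, Eq. (2) reads $\sum_k\gamma_{ik}C_{jk}=0$. By Lem. 10(d), row $i$ of $\Gamma$ vanishes as well. So $\mathcal G$ is rigid, and Prop. 2 applies. □

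### C.5 Proof of Thm. 6(ii) and Prop. 7

*Proof of Thm. 6(ii).* Fix $i>m$, and put $h=i-1$, $P=\mathrm{pa}(i)$ and $J=[h]\setminus\mathrm{sib}(i)$. The covariances of $X_i$ with the earlier variables are

$$\Sigma_{[h],i}=T_{[h],[h]}\Bigl(\Omega_{[h],i}+\sum_{k\in P}\lambda_{ik}C_{[h],k}\Bigr).$$

Suppose $C_{J,P}$ has rank $|J|$ for generic parameters of $\mathcal G[h]$. Then this vector takes every value as the parameters at $i$ vary, and $\omega_{ii}$ makes $\Sigma_{ii}$ arbitrary too. Hence

$$V_{\mathcal G[i]}=V_{\mathcal G[h]}\times\mathbb C^{i}. \tag{10}$$

The difference $|P|-|J|$ is a sum of $h$ independent terms in $[-1,1]$, with mean at least $\varepsilon h$. By Hoeffding's inequality it is at least $\varepsilon h/2$, except with probability $e^{-\varepsilon^2h/8}$. On this event, greedily match each $j\in J\setminus P$ to an unused sibling in $P\setminus J$. At least $\varepsilon h/2$ candidates are always available, and $\beta\ge\varepsilon$. The procedure therefore fails with probability at most $he^{-\varepsilon^2h/2}$. If it succeeds, Lem. 8 gives the required rank. Summing over $h\ge m$ shows that (10) holds for all $i>m$ with the stated probability.

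On this event, $V_{\mathcal G}$ consists of all symmetric matrices whose leading $m\times m$ block lies in $V_{\mathcal G[m]}$. Now take $\mathcal H\in\mathbb H_m(\mathcal G)$, with a topological order that starts with $1,\dots,m$. Every later vertex has $J=P$, so Lem. 8 applies with the empty matching and (10) holds for $\mathcal H$. Thus $V_{\mathcal H}=V_{\mathcal G}$. □

*Proof of Prop. 7.* For $i>m$ and $a<b\le i$, look for $k<i$ outside $\{a,b\}$ with $a\leftrightarrow k\leftrightarrow b$ and $k\to i$. There are at least $i-3$ candidates, each succeeding independently with probability $\alpha\beta^2$. With the stated probability, such a $k$ exists for all $a,b,i$. Assume this, and let $\mathcal H\in\mathbb H_m(\mathcal G)$.

Take $a<b$ and a conditioning set $S$ that avoids them, and let $i$ be the largest element of $\{a,b\}\cup S$. If $i\le m$, every m-connecting path stays in the ancestral set $[m]$, on which the two graphs agree.

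If $i>m$, then $a$ and $b$ are m-connected given $S$ in both graphs. In $\mathcal H$, either they are adjacent, or $b\le m$ and the path $a\to i\leftarrow b$ is open. In $\mathcal G$, the path $a\leftrightarrow k\leftrightarrow b$ is open if $i\in S$ or $k\in S$. Otherwise $i=b$ and the path $a\leftrightarrow k\to b$ is open. The two graphs therefore have the same m-separations. □
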